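# The adaptive cost of accuracy in log-concave sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler makes polynomially many queries per round, and its adaptive complexity is the number of rounds it needs. We ask how many of these rounds are caused by accuracy alone, and show that very few are. If the Gaussian localizations of a polynomially rounded log-concave distribution on $\mathbb R^d$ can be sampled to total variation error $1/3$ in $r$ rounds, then the distribution can be sampled to error $\exp(-\mathrm{poly}(d))$ in $O(r\log^2 d)$ rounds. No smoothness is assumed, and hard constraints are allowed. For 1-Lipschitz composite and box-constrained potentials, we find the exact number of rounds at error $\varepsilon$. It is one if $\log(1/\varepsilon)=O(\log^2d)$, and two for all larger polynomially bounded values of $\log(1/\varepsilon)$. These results contradict three almost linear lower bounds stated by Zhou, Wang and Sugiyama. The main proof combines exact importance weights with a Picard iteration that tolerates crude drift estimates.

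## 1 Introduction

We consider sampling from a log-concave density $\pi\propto e^{-f}$ on $\mathbb R^d$, given an oracle for $f$. On parallel hardware the natural cost is the number of rounds of queries. For well-conditioned targets at constant error, this cost is $\Theta(\log d)$ [ZS25, Dog26], improving on earlier polylogarithmic bounds [SL19, ACV24].

The dependence on the error $\varepsilon$ is less well understood. The round bounds of these algorithms grow at least linearly in $\ell=\log(1/\varepsilon)$. Zhou, Wang and Sugiyama [ZWS25] argue that this growth is unavoidable. They state $\widetilde\Omega(d)$ lower bounds at $\varepsilon=c^d$, including for classes that are easy at constant error. Their work raises a question that does not require knowing the complexity of any particular class:

> Can high accuracy alone make a log-concave sampling problem sequential?

For polynomially rounded classes that are closed under Gaussian localization, the answer is no.

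**Accuracy boosting for general samplers.** We give a black-box reduction from error $\exp(-\mathrm{poly}(d))$ to error $1/3$ (Theorem 4.1). It multiplies the number of rounds by $O(\log^2d)$, keeps the width polynomial, and meets both bounds on every execution. Thus, for such a class, a polynomial lower bound at exponentially small error must already hold at constant error.

**Exact complexity of composite and box-constrained samplers.** For the 1-Lipschitz composite and box-constrained classes of [ZWS25], exponentially small error costs exactly one extra round (Theorem 5.1). In high dimension one round requires $\exp(\Theta(\sqrt\ell))$ queries, whereas two rounds need only $O(\ell^{5/2})$ first-order queries.

**Table 1.** Rounds at $\varepsilon=c^d$. Here $r$ is the number of rounds needed for the localizations at error $1/3$.

| Class | Stated in [ZWS25] | Earlier upper bound | This paper |
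|---|---|---|---|
| Any polynomially rounded class | – | – | $O(r\log^2 d)$ |
| 1-strongly convex, 2-smooth | $\widetilde\Omega(d)$ | $O(d)$, exponential width [ZS25] | $O(\log^2d)$ |
| Composite, 1-Lipschitz | $\widetilde\Omega(d)$ | $O(d)$ [VN26] | exactly 2 |
| Box-constrained, 1-Lipschitz | $\widetilde\Omega(d)$ | $O(d)$, from [VN26] | exactly 2 |

**Relation to the stated lower bounds.** The last three rows contradict Theorem 4.1, Theorem 4.5 and the Lipschitz case of Theorem 5.1 in [ZWS25]. Those proofs choose a set $S$ depending on a random partition, and assert that the output law $\rho$ has $\rho(S)=0$ for most partitions. However, the failure probability in their Lemma 4.3 also averages over the algorithm's random bits. It gives only $\mathbb E\rho(S)\le d^{-\omega(1)}$, and this bound exceeds their lower bound on $\pi(S)$. Their proofs for the weakly log-concave and smooth box-constrained classes use the same step. We do not decide those two statements.

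**Comparison to query complexity.** High-accuracy samplers such as [CCDR26, CCRZ26] use a number of queries polynomial in $\ell$. For 1-Lipschitz tilts of a Gaussian, Vence-Nogueira [VN26] gives an exact sampler with constant expected cost, and proves that the optimal fixed query budget is $\Theta(\ell)$. A small expected cost does not by itself give few rounds at small error, because returning the first of many parallel copies to halt can bias the output.

## 2 Preliminaries

**Sampling task.** The potential $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, and $\pi=Z_f^{-1}e^{-f}$. Error means total variation distance from $\pi$. We write $\gamma=N(0,I)$, and $C,c$ denote positive universal constants.

**Oracle and adaptive algorithms.** A query returns $f(x)$, and a first-order query also returns a subgradient. An algorithm with $r$ rounds and width $Q$ submits $r$ batches of at most $Q$ queries. Each batch depends only on random bits and earlier answers. As in [ZWS25], computation between rounds is unrestricted. We write $\mathsf{Comp}(\mathcal F,\varepsilon)$ for the number of rounds needed at width $\mathrm{poly}(d)$ to achieve error $\varepsilon$ on the class $\mathcal F$.

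**Rounded potentials.** For $D\ge\max\{d,2\}$, we call $f$ *$D$-rounded* if, for some possibly unknown $f_0\in\mathbb R$,
$$f(x)\le f_0+D\ \text{ when }\|x\|\le 1/D,\qquad f(x)\ge f_0+\|x\|/D\ \text{ for all }x.$$
This covers, for example, the uniform distribution on a convex body lying between the centered balls of radii $1/D$ and $D$. *Polynomially rounded* means $D=\mathrm{poly}(d)$.

**Localizations.** For $t>0$ and $\theta\in\mathbb R^d$, define
$$\pi_{t,\theta}(dx)=Z(t,\theta)^{-1}e^{\langle\theta,x\rangle-t\|x\|^2/2}\,\pi(dx),$$
and let $m(t,\theta)$ be its mean. We set $\pi_{0,0}=\pi$. One query to $f$ answers a query to the potential of $\pi_{t,\theta}$.

This measure is $t$-strongly log-concave, so 1-Lipschitz functions are sub-Gaussian under it with variance proxy $1/t$ [BGL14]. In particular, its covariance $\nabla_\theta m$ is at most $I/t$. This bound and Jensen's inequality over the coordinates give
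$$\|m(t,\theta)-m(t,\theta')\|\le\frac{\|\theta-\theta'\|}{t},\qquad \mathbb E_{\pi_{t,\theta}}\,e^{t\|X-m(t,\theta)\|^2/(4d)}\le\sqrt2. \tag{1}$$

**Weighted samples.** A random pair $(X,W)$ with $W\ge0$ is an *$(M,\delta)$-weighted sample* of $\pi$ if, for some possibly unknown $Z>0$,
$$\mathbb E[W\psi(X)]=Z\,\mathbb E_\pi\psi\ \text{ for all bounded }\psi,\qquad \mathbb E[W\mathbf 1\{W>MZ\}]\le\delta Z.$$
By Lemma A.1, $O(M\log(1/\delta))$ independent copies yield a sample with error $3\delta$, without further queries.

## 3 Technical overview

### 3.1 Existing techniques

**Boosting by self-reduction.** For self-reducible discrete problems, crude approximations can be refined [SJ89], and rejection removes the remaining bias [JVV86]. These reductions are sequential. The continuous reduction of [LST21] also calls samplers for Gaussian localizations, but requires their error to be below the final error.

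**Parallel simulation.** Stochastic localization [Eld13] turns estimates of $m(t,\theta)$ into a sampler [EMS22], and Picard iteration parallelizes it [AHL+23]. The estimation error then passes into the output. Rejection on path space [BR05, CCRZ26] corrects an approximate path law.

### 3.2 Technical challenges and our methods

We simulate stochastic localization with estimated means and record the exact likelihood ratio of the simulated path. Estimation errors then enlarge the importance weight but cause no bias. Three difficulties remain.

1. A sampler with error $1/3$ determines $m(t,\theta)$ only to within $O(t^{-1/2})$. The usual Picard bound lets such errors grow polynomially along the path. We allow each drift value to move only in proportion to the movement of its query point. This forces convergence whatever the estimates are, and loses only a factor of two in drift accuracy.
2. The simulation stops at polynomial time, when the target is still slightly smoothed. Near a hard constraint, the target can greatly exceed its smoothing. A small dilation, an idea from [MV22], restores pointwise domination.
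3. Crude means control only low moments of the weight. We show that samplers with error $1/q$ control the $q$-th moment. We therefore apply the construction twice, going from error $1/3$ to about $1/\ell$, and then to $e^{-\ell}$.

The two-round sampler instead uses the Maurey–Pisier rotation argument [Pis86]. Gaussian rotations are used algorithmically in [CCDR26]. The pair weight, the exchangeable proposals and the linearization of the likelihood that we use all appear in [VN26]. What we add there is an implementation in two batches of fixed size, and a proof that one batch is insufficient.

## 4 Accuracy boosting for log-concave sampling

**Theorem 4.1 (Accuracy boosting).** *There is a universal constant $C$ with the following property. Let $f$ be $D$-rounded, $\varepsilon\le1/3$ and $\Lambda=D+\ell$. Suppose an algorithm with $r\ge1$ rounds and width $Q\ge1$ samples $\pi_{t,\theta}$ with error $1/3$ whenever $t,\,1/t,\,\|\theta\|\le\Lambda^C$. Then $\pi$ can be sampled with error $\varepsilon$ in $O(r\log^2\Lambda)$ rounds of width $\Lambda^CQ$.*

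The reduction knows only $d,D,\varepsilon$. Apart from calls to the given algorithm, it uses only values of $f$. It consists of two applications of the following step.

**Proposition 4.2 (One boosting step).** *Let $f$ be $D$-rounded, $q\ge3$ an integer, $\varepsilon\le1/3$ and $\Lambda=D+q+\ell$. Suppose $\mathsf S$ samples $\pi_{t,\theta}$ with error $1/q$ whenever $t,\,1/t,\,\|\theta\|\le\Lambda^C$. Then $\pi$ can be sampled with error $\varepsilon$ using $O(\log\Lambda)$ batches of calls to $\mathsf S$, followed by one batch of value queries. Each batch has size at most $\Lambda^C\varepsilon^{-1/(q-1)}$.*

*Proof of Theorem 4.1.* Apply the proposition with $q=\lceil\ell\rceil+2$, so that $\varepsilon^{-1/(q-1)}\le e$. This requires samplers with error $1/q$ for localizations with $t,1/t,\|\theta\|\le\Lambda^{O(1)}$.

Such a localization has potential $f(x)+\frac t2\|x-\theta/t\|^2$. This potential is $D'$-rounded for $D'=D+\frac t2(1+\|\theta\|/t)^2\le\Lambda^{O(1)}$. Apply the proposition to it, with $3$ in place of $q$ and $1/q$ in place of $\varepsilon$. The given algorithm supplies the required calls, because $(\pi_{t,\theta})_{t',\theta'}=\pi_{t+t',\theta+\theta'}$. The numbers of batches multiply, as do their sizes. ∎

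### 4.1 Construction of the sampler for Proposition 4.2

Choose a large constant $C_1$ and then a large constant $C_2$. Set
$$\delta=\varepsilon/400,\qquad \lambda=(C_1q^2d)^{-2},\qquad B=C_2\Lambda^4.$$
Let $t_0=0$, $t_1=B^{-4}/4$, and $t_{i+1}=(1+\lambda)t_i$ for $i\ge1$. Stop at the first $N$ with $T:=t_N\ge2dD^4$. Put
$$h_i=t_{i+1}-t_i,\qquad H=N\lambda,\qquad \eta_i=36/\sqrt{qt_i}\quad(i\ge1).$$
Then $N,T\le\Lambda^{O(1)}$ and $H=O(\log\Lambda)$. Choose $K=O(\log\Lambda)$ and $\delta'$ so that
$$\frac{B(2H)^K}{K!}\le\frac1{\sqrt{qT}},\qquad \delta'=\frac{\delta\, e^{-5NB^2T}}{N(K+1)}. \tag{2}$$
Let $\Pi$ be the projection onto the centered ball of radius $B$. One trial runs as follows.

1. Draw independent $\xi_0,\dots,\xi_{N-1}\sim\gamma$. Set $v_i^{-1}=0$ for all $i$, and $v_0^k=0$ for all $k$.
2. For $k=0,\dots,K$, do the following for all $1\le i<N$ in parallel.
   - Set $\theta_i^k=\sum_{j<i}(h_jv_j^{k-1}+\sqrt{h_j}\,\xi_j)$.
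   - Using fresh calls to $\mathsf S$ and Lemma A.2, estimate $m(t_i,\theta_i^k)$ within $\eta_i$ with failure probability $\delta'$. Let $\hat m_i^k$ be the image of the estimate under $\Pi$. If $\|\theta_i^k\|>4NBT$, skip the calls and set $\hat m_i^k=0$.
   - If $k=0$, set $v_i^0=\hat m_i^0$. Otherwise obtain $v_i^k$ by moving from $v_i^{k-1}$ straight toward $\hat m_i^k$ for a distance $2\|\theta_i^k-\theta_i^{k-1}\|/t_i$, stopping early if $\hat m_i^k$ is reached.
3. Set $v_i=v_i^K$ and $\theta_i=\sum_{j<i}(h_jv_j+\sqrt{h_j}\,\xi_j)$. Let $Y=\theta_N/T$, let $\varphi$ be the density of $N(0,I/T)$, and put
$$G=\prod_{i<N}\exp\Big(-\sqrt{h_i}\langle v_i,\xi_i\rangle-\tfrac{h_i}2\|v_i\|^2\Big).$$
Return
$$\widehat X=\frac{Y}{1-1/D},\qquad W=(1-1/D)^{-d}\,\frac{G\,e^{-f(\widehat X)}}{\varphi(Y)}.$$

Since $\log(1/\delta')\le\Lambda^{O(1)}$, a trial uses $K+1$ batches of $\Lambda^{O(1)}$ calls and one value query. Every $v_i^k$ has norm at most $B$. The next lemma shows that limiting the movement preserves accuracy.

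**Lemma 4.3.** *Suppose $\|v-m\|\le2\eta$, $\|m'-m\|\le s$ and $\|\hat m-m'\|\le\eta$. Let $v'$ be the point of the segment $[v,\hat m]$ at distance $\min\{2s,\|\hat m-v\|\}$ from $v$. Then $\|v'-m'\|\le2\eta$.*

*Proof.* Suppose not. Then $v'\ne\hat m$, so the distance traveled is $2s$. The closed ball of radius $2\eta$ about $m'$ is convex and contains $\hat m$, so all of $[v,v']$ lies outside it. Seen from a point outside this ball, $m'$ and $\hat m$ are at most $30^\circ$ apart. The distance to $m'$ therefore decreases at rate at least $\sqrt3/2$ along $[v,v']$. Hence $\|v'-m'\|\le2\eta+s-\sqrt3s\le2\eta$, a contradiction. ∎

### 4.2 Proof of Proposition 4.2

Let $\mathbb P$ be the law of one trial. Assign an independent random seed to each estimate in advance, and let $\mathcal H_i$ be generated by all seeds and $\xi_0,\dots,\xi_{i-1}$. By induction on $k$, both $\theta_i^k$ and $v_i^k$ are $\mathcal H_i$-measurable.

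**Verification of the weight.** Since $v_i$ is $\mathcal H_i$-measurable, $G\,d\mathbb P$ is a probability measure under which the increments $\theta_{i+1}-\theta_i$ are independent with laws $N(0,h_iI)$. Under this measure $Y$ has density $\varphi$. A change of variables gives
$$\mathbb E[W\psi(\widehat X)]=Z_f\,\mathbb E_\pi\psi. \tag{3}$$

Let $U=G\,Z(T,\theta_N)$. The smoothed density $p=\pi*\varphi$ satisfies $p(y)=\varphi(y)Z(T,Ty)$. By Lemma A.3(b) and the bound $(1-1/D)^{-d}\le4$,
$$\frac W{Z_f}=(1-1/D)^{-d}\,\frac{\pi(\widehat X)}{p(Y)}\,U\le22\,U. \tag{4}$$
It remains to bound the tail of $U$ under $d\mathbb P^*=U\,d\mathbb P$.

Telescoping $Z(t_i,\theta_i)$ gives $U=\prod_{i<N}U_i$, where
$$U_i=\int\exp\Big(\sqrt{h_i}\langle\xi_i,x-v_i\rangle-\tfrac{h_i}2\|x-v_i\|^2\Big)\pi_{t_i,\theta_i}(dx)\le e^{\|\xi_i\|^2/2}. \tag{5}$$

**Exceptional events.** The factor $Z(T,\theta_N)$ is a mixture of Gaussian shift densities. Thus $\mathbb P^*$ is a probability measure. On an extension of its probability space,
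$$\theta_{i+1}-\theta_i=h_iX+\sqrt{h_i}\,\zeta_i,$$
where $X\sim\pi$ and the $\zeta_i\sim\gamma$ are independent. By Bayes' rule, $m(t_i,\theta_i)=\mathbb E^*[X\mid\theta_1,\dots,\theta_i]$.

For large $C_2$, each of
$$\|X\|,\qquad \max_i\|m(t_i,\theta_i)\|,\qquad \max_i\|\zeta_i\|$$
exceeds $B$ with $\mathbb P^*$-probability at most $\delta$. The first bound follows from Lemma A.3(a), and the second from the same lemma and Doob's inequality. The third follows from Gaussian concentration and a union bound.

Suppose all three quantities are at most $B$. Then $\|\theta_1\|\le2B\sqrt{t_1}=1/B$, so Lemma A.3(a) gives $U_0=Z(t_1,\theta_1)\le2$. Also, $\xi_i=\sqrt{h_i}(X-v_i)+\zeta_i$ has norm at most $3B\sqrt T$. Therefore the event
$$\mathcal E=\big\{U_0\le2,\ \ \|m(t_i,\theta_i)\|\le B\text{ and }\|\xi_i\|\le3B\sqrt T\text{ for all }i<N\big\}$$
has $\mathbb P^*(\mathcal E)\ge1-3\delta$. No call is skipped on $\mathcal E$.

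Let $\mathcal G$ be the event that every computed estimate has its promised accuracy. Under $\mathbb P$, each seed is independent of the input to its estimate, so $\mathbb P(\mathcal G^c)\le N(K+1)\delta'$. By (5), $U\le e^{5NB^2T}$ on $\mathcal E$. Hence (2) gives $\mathbb P^*(\mathcal E\setminus\mathcal G)\le\delta$.

**Convergence of the iteration.** Put $\Delta_i^k=\|v_i^k-v_i^{k-1}\|$. On every execution $\Delta_i^0\le B$, and for $k\ge1$,
$$\Delta_i^k\le\frac2{t_i}\sum_{1\le j<i}h_j\Delta_j^{k-1}\le2\lambda\sum_{1\le j<i}\Delta_j^{k-1}.$$
Induction gives $\Delta_i^k\le B(2\lambda)^k\binom{i-1}k\le B(2H)^k/k!$. Since $\sum_{j<i}h_j=t_i$, it follows from (2) that $\|\theta_i-\theta_i^K\|/t_i\le\eta_i$.

By (1), the map $\Pi m(t_i,\cdot)$ is $1/t_i$-Lipschitz. On $\mathcal E\cap\mathcal G$, Lemma 4.3 therefore gives $\|v_i^k-\Pi m(t_i,\theta_i^k)\|\le2\eta_i$ for every $k$, by induction. Moreover, $\Pi$ fixes $m(t_i,\theta_i)$ on $\mathcal E$. Thus $\mathcal E\cap\mathcal G$ is contained in each of the events
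$$\mathcal A_i=\{\|v_i-m(t_i,\theta_i)\|\le3\eta_i\}\in\mathcal H_i,\qquad 1\le i<N.$$

**Moments of the weight.** Fix $i\ge1$, condition on $\mathcal H_i$, and suppose $\mathcal A_i$ holds. Take independent $X_1,\dots,X_q\sim\pi_{t_i,\theta_i}$ and put $V_a=\sqrt{t_i}(X_a-v_i)$. Raising the integral in (5) to the power $q$ and integrating over $\xi_i$ gives
$$\mathbb E[U_i^q\mid\mathcal H_i]=\mathbb Ee^{\lambda S},\qquad S=\sum_{a<b}\langle V_a,V_b\rangle.$$

We have $\|\mathbb EV_a\|\le108/\sqrt q$, so $\mathbb ES\le Cq$. Also $|S|\le\frac q2\sum_a\|V_a\|^2$. By (1) and Jensen's inequality, $\mathbb Ee^{\sqrt\lambda|S|}\le2$ when $C_1$ is large. Comparing Taylor series gives $e^{\lambda S}\le1+\lambda S+\lambda e^{\sqrt\lambda|S|}$. Hence $\mathbb Ee^{\lambda S}\le e^{C_3q\lambda}$ for a universal constant $C_3$.

Write $U'=\prod_{1\le i<N}U_i$. Successive conditioning yields
$$\mathbb E\Big[(U')^q\prod_{1\le i<N}\mathbf 1_{\mathcal A_i}\Big]\le e^{C_3qH}. \tag{6}$$

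**Bound of total variation distance.** Set $M=e^{2C_3H}\delta^{-1/(q-1)}$, so that $M\le\Lambda^{O(1)}\varepsilon^{-1/(q-1)}$. Since $U\le2U'$ on $\mathcal E$, inequality (6) gives
$$\mathbb P^*(U>2M)\le4\delta+2M^{1-q}e^{C_3qH}\le6\delta.$$
By (3) and (4), $(\widehat X,W)$ is a $(44M,132\delta)$-weighted sample. Run $O(M\log(1/\delta))$ trials in parallel and apply Lemma A.1. The error is at most $396\delta\le\varepsilon$. ∎

### 4.3 Composite and strongly log-concave sampling

**Corollary 4.4.** *Let $\varepsilon\le1/3$ and $\ell\le\mathrm{poly}(d)$.*

*(a) Let $\mathcal F_L$ consist of the potentials $g+\frac12\|\cdot\|^2$ with $g$ convex and $L$-Lipschitz, where $L\le\mathrm{poly}(d)$. Then*
$$\mathsf{Comp}(\mathcal F_L,\tfrac13)\le\mathsf{Comp}(\mathcal F_L,\varepsilon)\le O(\log^2d)\,\big(1+\mathsf{Comp}(\mathcal F_L,\tfrac13)\big).$$

*(b) Fix $\kappa$. The 1-strongly convex, $\kappa$-smooth potentials whose minimizers have norm at most $\mathrm{poly}(d)$ have adaptive complexity $O_\kappa(\log^2d)$ at error $\varepsilon$.*

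*Proof.* Both classes are polynomially rounded. In (a), the substitution $x=\theta/(1+t)+u/\sqrt{1+t}$ turns each localization into a member of $\mathcal F_L$, so Theorem 4.1 applies.

For (b) we use [ZS25, Theorem 4.2]. For an $a$-strongly convex, $\kappa a$-smooth potential and initial KL divergence $K_0$, it achieves error $\tau$ in $O_\kappa(\log((d+K_0)/\tau))$ rounds. Its width is polynomial in $d$, $1/\tau$ and $\log(2+K_0)$, and it tolerates gradient errors of size $c\sqrt a\,\tau$. Finite differences supply such gradients from $d+1$ parallel value queries.

The required localizations have condition number at most $\kappa$, and the log-Sobolev inequality gives $\mathsf{KL}(\gamma\|\pi_{t,\theta})\le\mathrm{poly}(d)$. They can thus be sampled with error $1/q$, for $q=\lceil\ell\rceil+2$, in $O_\kappa(\log d)$ rounds. Apply Proposition 4.2 once. ∎

## 5 Exact adaptive complexity of composite and box-constrained sampling

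Let $\mu$ be either $\gamma$ or the uniform distribution on $[-1,1]^d$, and let $\sigma^2\in\{1,1/3\}$ be its coordinate variance. Let $\mathcal L_\mu$ be the class of targets $\pi\propto e^{-g}\mu$ with $g$ convex and 1-Lipschitz. The upper bounds below also cover smaller cubes, by rescaling.

**Theorem 5.1 (One round versus two).** *For $\mathcal L_\mu$ and $\varepsilon\le1/10$, the following hold.*

*(a) One round of $O(\ell e^{\sqrt{2\ell}})$ value queries suffices.*

*(b) If $\ell\to\infty$ and $\ell=o(d^{1/3})$, every one-round algorithm needs $\Omega(e^{\sigma\sqrt{2\ell}}/\ell)$ queries, even with a first-order oracle.*

*(c) Two rounds of $O(\ell^{5/2})$ first-order queries, or of $O(d\,\ell^{5/2})$ value queries, suffice.*

*Consequently, for $\ell\le\mathrm{poly}(d)$ and large $d$,*
$$\mathsf{Comp}(\mathcal L_\mu,\varepsilon)=\begin{cases}1&\text{if }\ell=O(\log^2d),\\ 2&\text{if }\ell=\omega(\log^2d).\end{cases}$$

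For the last assertion, apply (b) with $\min\{\ell,d^{1/4}\}$ in place of $\ell$. Zero rounds do not suffice, as $g=\pm x_1$ shows. Parts (a) and (b) are proved in Appendix B. Unlike lower bounds for selection from a batch [BP23], part (b) allows arbitrary query points and arbitrary outputs.

We write $\mu$ as the image of $\gamma$ under a 1-Lipschitz map $\Psi$. This map is either the identity or $2\Phi-1$ applied coordinatewise, where $\Phi$ is the normal distribution function. It suffices to sample the law proportional to $e^F\gamma$ for the 1-Lipschitz function $F=-g\circ\Psi$.

### 5.1 Construction of the two-round sampler

Let $\alpha=1.57\ldots$ denote a right angle. For $\phi\in[0,\alpha]$, define the orthogonal change of variables
$$u_\phi=x\sin\phi+y\cos\phi,\qquad v_\phi=x\cos\phi-y\sin\phi.$$
Put $\beta=c\varepsilon^2$ and $n=\lceil C\ell^{3/2}\rceil$. Let $b$ be a vector field with $\|b\|\le1$ and $\mathbb E_\gamma\|b-\nabla F\|\le\beta$. With a first-order oracle we take $b=\nabla F$.

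**Round 1.** Draw $u\sim\gamma$ and evaluate $b(u)$.

**Round 2.** Draw $v\sim N(\alpha b(u),I)$ and independent uniform angles $\phi_1,\dots,\phi_n\in[0,\alpha]$. Define $(x,y)$ by $(u_{\phi_1},v_{\phi_1})=(u,v)$. Evaluate $F(x)$, $F(y)$ and all $b(u_{\phi_j})$.

Set
$$\Delta=F(x)-F(y),\qquad a_j=\alpha\langle b(u_{\phi_j}),v_{\phi_j}\rangle,\qquad R_j=e^{a_j-\alpha^2\|b(u_{\phi_j})\|^2/2}.$$
Return $x$ with weight $W=e^\Delta/\bar R$, where $\bar R=\frac1n\sum_jR_j$.

### 5.2 Proof of Theorem 5.1(c)

**Verification of the weight.** Under a reference law $\mathbb P_0$, let $x,y\sim\gamma$ and the uniform angles all be independent. The algorithm's law has density $R_1$ with respect to $\mathbb P_0$. Since $W$ is symmetric in the angles,
$$\mathbb E[W\psi(x,W)]=\mathbb E_0[\bar RW\psi(x,W)]=\mathbb E_0[e^\Delta\psi(x,W)]. \tag{7}$$
The weighted law of $x$ is therefore proportional to $e^F\gamma$, with total mass $Z=\mathbb E_0e^\Delta\ge1$.

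**Bound of total variation distance.** Under $\mathbb P_0$, the vectors $u_\phi$ and $v_\phi$ are independent standard Gaussians for each $\phi$. By Rademacher's and Fubini's theorems, almost surely
$$\Delta=\int_0^\alpha\langle\nabla F(u_\phi),v_\phi\rangle\,d\phi.$$
Hence $\mathbb E_0\big|\mathbb E_0[a_1\mid x,y]-\Delta\big|\le\alpha\beta$.

Both $a_1$ and $\Delta$ are centered and sub-Gaussian with constant variance proxy. So some $A=O(\sqrt\ell)$ satisfies $\mathbb E_0(a_1-\Delta-A)_+\le\beta$. By Markov's inequality, outside a set of pairs $(x,y)$ of probability at most $6\beta$,
$$\mathbb E_0[\min\{a_1-\Delta,A\}\mid x,y]\ge-\tfrac12.$$

Condition on a pair satisfying this inequality. The variables $(1+\min\{a_j-\Delta,A\})_+$ are independent, lie in $[0,1+A]$, and have mean at least $1/2$. By Chernoff's bound, their average is at least $1/4$ except with probability $e^{-n/(16(1+A))}\le\beta$. Each variable is at most $e^{a_j-\Delta}$, so in that case $W\le4e^{\alpha^2/2}<14$.

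Gaussian concentration gives $\mathbb E_0e^{2\Delta}\le e^4$. By (7) and Cauchy–Schwarz,
$$\mathbb E[W\mathbf 1\{W>14Z\}]\le e^2\sqrt{7\beta}\le\varepsilon Z/3.$$
Lemma A.1 now applies with $O(\ell)$ parallel trials, each using $O(\ell^{3/2})$ evaluations.

**Value queries.** Extend $g$ to a convex 1-Lipschitz function on $\mathbb R^d$. For $s>0$ and almost every $x$,
$$0\le\frac{g(x+se_i)-g(x)}s-\partial_ig(x)\le\partial_ig(x+se_i)-\partial_ig(x).$$
The right side has $\mu$-expectation at most $s$, since $|\partial_ig|\le1$ and the shift moves $\mu$ by at most $s/2$ in total variation. If $x+se_i$ leaves the cube, which has probability at most $s/2$, use $0$ in place of the quotient.

The resulting gradient estimate has mean error at most $2ds$. Multiply it by $-\Psi'$, project onto the unit ball, and take $s=\beta/(2d)$. This defines a valid field $b$, and each evaluation of it takes $d+1$ parallel value queries. ∎

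## 6 Conclusions and future works

For polynomially rounded log-concave classes closed under localization, exponentially small error costs at most a factor $O(\log^2d)$ in rounds. For the 1-Lipschitz composite and box-constrained classes, it costs exactly one additional round.

We do not know whether the general overhead can be made constant. The polynomial width in Theorem 4.1 has a large degree, and its mean estimator uses exponential computation. A practical version would need to improve both.

## A Useful tools

**Lemma A.1 (Rejection with an unknown normalizer).** *Let $M\ge1$ and $\delta\le1/2$ be known. From $O(M\log(1/\delta))$ independent copies of an $(M,\delta)$-weighted sample, one can sample $\pi$ with error $3\delta$.*

*Proof.* By Markov's inequality, the average of $\lceil128M\rceil$ weights exceeds $8Z$ with probability at most $1/8$. The variable $W\mathbf 1\{W\le MZ\}$ has mean at least $Z/2$ and variance at most $MZ^2$. By Chebyshev's inequality, the average is therefore below $Z/4$ with probability at most $1/8$. The median $\hat Z$ of $O(\log(1/\delta))$ such averages lies in $[Z/4,8Z]$ except with probability $\delta$.

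Accept each fresh copy with probability $\min\{1,W/(4M\hat Z)\}$, and output the first accepted point, or an arbitrary point if there is none. When $\hat Z\in[Z/4,8Z]$, the accepted measure is $\frac{Z}{4M\hat Z}\nu$, where $\nu\le\pi$ has mass at least $1-\delta$. An accepted point thus has error at most $\delta$, and acceptance has probability at least $1/(64M)$. Among $\lceil64M\log(1/\delta)\rceil$ copies, all are rejected with probability at most $\delta$. ∎

**Lemma A.2 (Median of means; cf. [LM19]).** *Let $\nu$ have mean $m$ and covariance at most $I/t$. Suppose $\mathsf{TV}(\rho,\nu)\le1/q$ for an integer $q\ge3$. From $O(q(d+\log(1/\delta')))$ samples of $\rho$, one can estimate $m$ within $36/\sqrt{qt}$ with probability $1-\delta'$.*

*Proof.* Average the samples in groups of size $k=\lfloor q/3\rfloor\ge q/5$. The law of a group is within total variation $1/3$ of $\nu^{\otimes k}$. In any fixed unit direction, its average therefore deviates from $m$ by more than $4/\sqrt{kt}$ with probability at most $1/16+1/3<0.4$.

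Take a $1/2$-net of the unit sphere with at most $5^d$ points, and use $O(d+\log(1/\delta'))$ groups. By Hoeffding's inequality, with probability $1-\delta'$ the median in every net direction $u$ is within $4/\sqrt{kt}$ of $\langle u,m\rangle$. Choose $\hat m$ to minimize the largest discrepancy from these medians. Then $|\langle u,\hat m-m\rangle|\le8/\sqrt{kt}$ on the net, so $\|\hat m-m\|\le16/\sqrt{kt}\le36/\sqrt{qt}$. ∎

**Lemma A.3 (Consequences of rounding).** *Let $f$ be $D$-rounded.*

*(a) $\mathbb E_\pi e^{\|X\|/(10D^3)}\le2$.*

*(b) If $T\ge2dD^4$ and $p$ is the density of $\pi*N(0,I/T)$, then $\pi(x)\le2e\,p((1-1/D)x)$ for all $x$.*

*Proof.* We may take $f_0=0$. Let $\omega_d$ be the volume of the unit ball. Then $Z_f\ge e^{-D}\omega_dD^{-d}$, while
$$\int e^{\|x\|/(2D)-f(x)}dx\le\omega_d\,d!\,(2D)^d.$$
Hence $\mathbb E_\pi e^{\|X\|/(2D)}\le e^D(2D^3)^D\le e^{3D^2}$. Jensen's inequality with exponent $1/(5D^2)$ gives (a).

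For $\|z\|\le D^{-2}$, convexity and $f\ge0$ give
$$f((1-1/D)x+z)\le(1-1/D)f(x)+f(Dz)/D\le f(x)+1.$$
By Markov's inequality, a draw from $N(0,I/T)$ has norm at most $D^{-2}$ with probability at least $1/2$. This proves (b). ∎

## B Proof of Theorem 5.1(a) and (b)

**Upper bound.** Take $X\sim\mu$, $W=e^{-g(X)}$ and $Z=\mathbb EW\ge e^{-\mathbb Eg}$. Gaussian concentration, applied through $\Psi$, gives $\mathbb E(W/Z)^s\le e^{s^2/2}$ for $s\ge1$. Therefore
$$\mathbb E[W\mathbf 1\{W>e^sZ\}]\le e^{s-s^2/2}Z.$$
Take $s=2+\sqrt{2\log(3/\varepsilon)}$ and apply Lemma A.1.

**Hardness potentials.** We hide a spherical cap, using a radial cutoff as in [ZWS25, VN26]. Put $z=\sqrt{2\ell}=o(d^{1/6})$ and $r_0=\sigma\sqrt d+2z+1$. For $w\in\{\pm d^{-1/2}\}^d$, define
$$g_w(x)=\max\{\sigma z-\langle w,x\rangle,\ \|x\|-r_0\},\qquad g_w^+=\max\{g_w,0\}.$$
Both functions are convex and 1-Lipschitz. They agree near every point outside the closed cap $S_w=\{g_w\le0\}$. Denote their targets by $\pi_w,\pi_w^+$, and their normalizers relative to $\mu$ by $Z\ge Z^+$.

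**Bound of total variation distance.** We use Cramér's moderate deviation theorem [Pet75, Chapter VIII]. For a standardized sum of $d$ i.i.d. variables with an exponential moment, it says that the upper tail at $0\le s=o(d^{1/6})$ is $(1+o(1))(1-\Phi(s))$. It gives
$$\mu(\langle w,x\rangle\ge\sigma z+1/z)\ge c\varepsilon/z.$$
Gaussian concentration gives $\mu(\|x\|>r_0-1)\le\varepsilon^4$. For large $d$, it follows that
$$Z-Z^+\ge z^{-1}\mu(g_w\le-1/z)\ge c\varepsilon/z^2.$$

Next, $Z\le e^{-\sigma z}\,\mathbb E_\mu e^{\langle w,x\rangle}\le e^{1/2-\sigma z}$. Integrating over $\{\langle w,x\rangle\ge0,\ \|x\|\le r_0\}$ gives $Z^+\ge e^{-\sigma z}/4$. Since $\mu(S_w)\le e^{-\sigma^2z^2/2}$, we have $\pi_w^+(S_w)=\mu(S_w)/Z^+=o(1)$. Comparing the two targets on $S_w^c$,
$$\mathsf{TV}(\pi_w,\pi_w^+)\ge\pi_w^+(S_w^c)\,\frac{Z-Z^+}Z\ge\frac{c\,\varepsilon\,e^{\sigma z}}{z^2}. \tag{8}$$

**Indistinguishability.** Choose $w$ uniformly. For any fixed $x$, Hoeffding's inequality gives
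$$\mathbb P_w(x\in S_w)\le\exp\Big(-\frac{\sigma^2z^2d}{2r_0^2}\Big)=\varepsilon\,e^{O(z^3/\sqrt d)}\le2\varepsilon.$$
The $Q$ queries of a one-round algorithm do not depend on the potential. So there is a $w$ for which they meet $S_w$ with probability at most $2Q\varepsilon$ over the algorithm's random bits.

Run the algorithm on $g_w$ and $g_w^+$ with the same bits. The outputs agree unless a query meets $S_w$. If both output laws have error at most $\varepsilon$, then $\mathsf{TV}(\pi_w,\pi_w^+)\le2(Q+1)\varepsilon$. Together with (8), this gives $Q=\Omega(e^{\sigma\sqrt{2\ell}}/\ell)$. ∎
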